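\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\cut}{cut}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Why is a network epidemic hard to eliminate?\\
\large A short proof for bounded degree, linear resistance, and a small linear budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An SIS epidemic spreads on a graph with $n$ nodes, while a controller who sees its entire history distributes a limited total curing rate among the nodes. Drakopoulos, Ozdaglar, and Tsitsiklis proved that every policy needs exponential expected time to end the epidemic, provided that the degrees are bounded, the resistance of the initially infected set is linear in $n$, and the budget is at most a sufficiently small multiple of $n$.

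We give a short, self-contained proof of their theorem in full. It consists of one combinatorial inequality and one drift computation for an explicit Lyapunov function. It needs no analysis of sample paths, no auxiliary process, and no coupling.
\end{abstract}

\section{Introduction.}

We consider an epidemic on a network and a controller who tries to eliminate it with limited curing resources. The controller may move these resources at any moment in response to what has happened so far. A lower bound on the duration of the epidemic must therefore cover a very large class of policies. Drakopoulos, Ozdaglar, and Tsitsiklis \cite{DOT17} obtained such a bound for bounded degree graphs, and the purpose of this paper is to prove it by a simpler argument.

\subsection{Preview of the model.}

The infection crosses each edge from an infected node to a healthy one at unit rate. Infected nodes recover at rates chosen by the controller, whose sum may not exceed a budget $r$. The total infection rate is thus the \emph{cut} of the infected set, the number of edges that leave it.

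The difficulty of curing a set is measured by its \emph{resistance}. Suppose that we must empty the set by deleting one node at a time, and that we may add nodes freely along the way. The resistance is the largest cut that we meet when we do this in the best possible way. The resistance of the set of all nodes is the \emph{CutWidth} of the graph.

\subsection{Main contribution.}

We reprove Theorem 1 of \cite{DOT17}: if the degrees are at most $\Delta$, the initial set has resistance $\gamma\ge c_\gamma n$, and $r\le c_r n$ for a small enough $c_r=c_r(c_\gamma,\Delta)>0$, then for large $n$ the epidemic lasts exponentially long with probability at least $1/2$, whatever the policy. We deduce this from an explicit estimate on the extinction time $\tau$, which holds for every $n$ whenever $\gamma>0$:
\[
r\le \frac{\gamma^2}{32\Delta n}
\qquad\Longrightarrow\qquad
\PP(\tau\le t)\le (1+3rt)\,e^{-\gamma/(4\Delta)}\quad\text{for all } t\ge0 .
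\]
This allows $c_r=c_\gamma^2/(32\Delta)$, and so covers the range $c_r<c_\gamma^2/(40\Delta)$ obtained in \cite{DOT17}.

The simplification comes from changing the quantity that is tracked. In place of the resistance of the infected set, we follow the number of nodes that this set lacks in order to contain a set of resistance at least $\gamma$. Whenever this number is positive but small, the cut is large, no matter how the process reached its current state. Subtracting a small multiple of the number of infected nodes and exponentiating then gives a Lyapunov function.

\subsection{Related literature.}

Borgs, Chayes, Ganesh, and Saberi \cite{BCGS} proved an exponential lower bound for expanders under a sublinear budget. In an expander, the size of the infected set alone forces a large cut. Drakopoulos, Ozdaglar, and Tsitsiklis \cite{DOT15} showed that the size of the infected set can also be used when the CutWidth is close to its largest possible value. They remarked there that a simple Lyapunov function did not appear to be available for general bounded degree graphs of large CutWidth. In the other direction, they showed in \cite{DOT14} that the expected extinction time can be made $O(n/r)$ once $r$ exceeds suitable multiples of both the CutWidth and $\Delta\log n$.

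The closest work is \cite{DOT17}, whose argument is the only earlier proof of the full theorem that we know. It locates, on each path to extinction, a random time interval with a large cut and many recoveries. This takes a case distinction and an auxiliary ``bottleneck'' process. The probability of such an interval is then bounded through a coupling with a Poisson process, two large deviations estimates, and a union bound. Our proof has none of these steps and invokes no result of \cite{DOT17}.

We do borrow several ideas. The model and the notions of crusade and resistance come from \cite{DOT15,DOT17}. Our Lemma \ref{l:cut} is a many-step version of \cite[Lemma 3]{DOT17}, which concerns a single recovery that lowers the resistance. The splicing of crusades in its proof appears, for the set of all nodes, in \cite[Lemma 3(ii)]{DOT15}. The size term in our Lyapunov function encodes an observation used in \cite{DOT17}, that infections can outnumber recoveries by at most $n$. Bounding a hitting time by exponentiating a function with negative drift is a classical technique; see Hajek \cite{Hajek}. What we add is the choice of the function.

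Other work on this model addresses policies based on a fixed priority order \cite{SKV}, noisy observations \cite{HC}, and the efficient computation of policies \cite{Yi}.

\subsection{Outline of the paper.}

Section \ref{s:model} specifies the model. Section \ref{s:graph} gives the graph theoretic definitions and proves the combinatorial inequality. Section \ref{s:main} states the theorem and derives it from a drift bound, which is verified in Section \ref{s:drift}. Section \ref{s:con} concludes.

\section{The Model.}\label{s:model}

Let $G=(V,E)$ be an undirected graph with $n$ nodes, each of degree at most $\Delta$. For $A\subseteq V$ and $v\in V$, we write $\deg_A(v)$ for the number of neighbors of $v$ in $A$, and we abbreviate $A\cup\{v\}$ to $A+v$ and $A\setminus\{v\}$ to $A-v$.

The set $I_t$ of nodes infected at time $t$ is a right-continuous jump process. It starts from a given set $I_0$ and has two kinds of transitions.
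\begin{itemize}
\item[a)] \emph{Infection.} A node $v\notin I_t$ joins the set at rate $\deg_{I_t}(v)$.
\item[b)] \emph{Recovery.} A node $v\in I_t$ leaves the set at rate $\rho_v(t)$.
\end{itemize}
A \emph{policy} chooses the vector $\rho(t)$ on the basis of the history of the process. This vector must always be \emph{feasible}, meaning that its entries are nonnegative and sum to at most $r$. The empty set is absorbing, and the \emph{time to extinction} is $\tau=\inf\{t\ge0: I_t=\emptyset\}$.

For a real function $f$ on the subsets of $V$, the \emph{drift} of $f$ at $A$ under a vector $\rho$ is
\[
Q_\rho f(A)=\sum_{v\notin A}\deg_A(v)\big[f(A+v)-f(A)\big]+\sum_{v\in A}\rho_v\big[f(A-v)-f(A)\big].
\]
The only fact about jump processes that we use is Dynkin's formula: under any policy,
\begin{equation}\label{eq:dynkin}
\EE\big[f(I_t)\big]=f(I_0)+\EE\int_0^t Q_{\rho(s)}f(I_s)\,ds .
\end{equation}
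The policy need not be Markovian. By the definition of a rate (see, e.g., \cite[Chapter II]{Bremaud}), the expected number of jumps from $A$ to $B$ during $[0,t]$ is the expected integral of the rate of that jump, which is bounded here. Multiplying by $f(B)-f(A)$ and summing over all pairs $(A,B)$ gives Eq.~\eqref{eq:dynkin}.

\section{Graph theoretic preliminaries.}\label{s:graph}

We first recall the definitions of \cite{DOT17}. We then introduce the quantity on which the proof is based and relate it to the cut.

\subsection{Cuts, crusades, and resistance.}

A \textbf{bag} is a subset of $V$. The \textbf{cut} of a bag $A$ is the number of edges with exactly one endpoint in $A$, that is,
\[
\cut(A)=\sum_{v\notin A}\deg_A(v).
\]
Adding one node to a bag increases its cut by at most $\Delta$. In particular, no cut exceeds $\Delta n$.

\begin{definition}
A \textbf{crusade} from $A$ is a sequence of bags $A=\omega_0,\omega_1,\ldots,\omega_k=\emptyset$, with $k\ge1$, such that $|\omega_{i-1}\setminus\omega_i|\le1$ for $i=1,\ldots,k$. Its \textbf{width} is $\max_{1\le i\le k}\cut(\omega_i)$. The \textbf{resistance} $\gamma(A)$ is the least width of a crusade from $A$, and the \textbf{CutWidth} of $G$ is $\gamma(V)$.
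\end{definition}

Thus a step of a crusade may add any number of nodes but delete only one, and the initial bag does not count towards the width. Note that $\gamma(\emptyset)=0$.

\subsection{The deficit of a bag.}

From now on we write $\gamma=\gamma(I_0)$ and assume that $\gamma>0$.

\begin{definition}
A bag $H$ is \textbf{hard} if $\gamma(H)\ge\gamma$. The \textbf{deficit} of a bag $A$ is
\[
d(A)=\min\big\{|H\setminus A| : H \text{ is hard}\big\}.
\]
\end{definition}

The bag $I_0$ is hard, so the minimum exists. Hard bags have deficit zero, and the empty bag is not hard. For every bag $A$ and node $v$,
\begin{equation}\label{eq:steps}
d(A+v)\le d(A),\qquad d(A-v)\le d(A)+1,
\end{equation}
because the same inequalities hold for each of the functions $A\mapsto|H\setminus A|$.

\subsection{Relating cuts to the deficit.}

A bag that is not hard, but has a small deficit, must have a large cut.

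\begin{lemma}\label{l:cut}
If the bag $A$ is not hard, then $\cut(A)+\Delta\, d(A)\ge\gamma$.
\end{lemma}

\begin{proof}
Choose a hard bag $H$ with $|H\setminus A|=d(A)$, and form a crusade from $H$ as follows. Step to $A\cup H$, delete the nodes of $H\setminus A$ one at a time to arrive at $A$, and continue along a crusade from $A$ of width $\gamma(A)$. Each bag from $A\cup H$ down to $A$ consists of $A$ and at most $d(A)$ further nodes, so its cut is at most $\cut(A)+\Delta\,d(A)$. Hence
\[
\gamma\le\gamma(H)\le\max\big\{\cut(A)+\Delta\,d(A),\ \gamma(A)\big\}.
\]
Since $\gamma(A)<\gamma$, the lemma follows.
\end{proof}

\section{The main result and the core of its proof.}\label{s:main}

Part (ii) below is Theorem 1 of \cite{DOT17}, with explicit constants.

\begin{theorem}\label{th:main}
Let $G$ have $n$ nodes and degrees at most $\Delta$, and let the initial set $I_0$ have resistance $\gamma>0$. The following statements hold under every policy.
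\begin{itemize}
\item[(i)] If $r\le\gamma^2/(32\Delta n)$, then for all $t\ge0$,
\[
\PP(\tau\le t)\le(1+3rt)\,e^{-\gamma/(4\Delta)}.
\]
\item[(ii)] Given $c_\gamma>0$, put $c_r=c_\gamma^2/(32\Delta)$ and $c=c_\gamma/(8\Delta)$. If $\gamma\ge c_\gamma n$, $r\le c_r n$, and $n$ is large enough in terms of $c_\gamma$ and $\Delta$, then
\[
\PP\big(\tau\ge ce^{cn}\big)\ge\frac12
\qquad\text{and}\qquad
\EE[\tau]\ge\frac12\,ce^{cn}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark:} For $I_0=V$, the hypothesis $\gamma\ge c_\gamma n$ says that the CutWidth is at least $c_\gamma n$. Part (ii) therefore includes the CutWidth corollary of \cite{DOT17}.

\medskip
Two observations suggest the Lyapunov function.
\begin{itemize}
\item[a)] By Lemma \ref{l:cut}, the process must cross the layer of bags with $0<d(A)<\gamma/(2\Delta)$, and every bag in this layer has cut at least $\gamma/2$. Infections are frequent there, but they need not lower the deficit.
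\item[b)] Every infection does lower $d(A)-\eps|A|$, for any $\eps>0$. If $\eps n$ is half the thickness of the layer, this quantity still has a long range of values that are taken only inside the layer.
\end{itemize}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
Let $\eps=\gamma/(4\Delta n)$, and define
\[
\phi(A)=d(A)-\eps|A|,\qquad f(A)=\min\big\{e^{\phi(A)},\,e^{\eps n}\big\}.
\]
Since $d(I_0)=0$, we have $f(I_0)\le1$. Lemma \ref{l:cut}, applied to the empty bag, gives $\phi(\emptyset)=d(\emptyset)\ge\gamma/\Delta>\eps n$, so $f(\emptyset)=e^{\eps n}$. The next lemma shows that the expectation of $f$ can grow only slowly.

\begin{lemma}\label{l:drift}
If $r\le\gamma^2/(32\Delta n)$, then $Q_\rho f(A)\le3r$ for every bag $A$ and every feasible $\rho$.
\end{lemma}

The function $f$ is positive, and $I_t=\emptyset$ on the event $\{\tau\le t\}$. Eq.~\eqref{eq:dynkin} and Lemma \ref{l:drift} therefore give
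\[
e^{\eps n}\,\PP(\tau\le t)\le\EE\big[f(I_t)\big]\le1+3rt,
\]
which is part (i).

Under the hypotheses of part (ii), we have $r\le c_rn\le\gamma^2/(32\Delta n)$ and $\gamma/(4\Delta)\ge2cn$. Part (i) then yields
\[
\PP\big(\tau\le ce^{cn}\big)\le\big(1+3c_rn\,ce^{cn}\big)e^{-2cn}.
\]
The right-hand side tends to zero as $n\to\infty$, so it is at most $1/2$ once $n$ is large enough in terms of $c_\gamma$ and $\Delta$. Both claims of part (ii) follow.\qed

\section{Proof of Lemma \ref{l:drift}.}\label{s:drift}

If $\phi(A)\ge\eps n$, then $f$ attains its maximum at $A$, and so $Q_\rho f(A)\le0$. We may thus assume that $\phi(A)<\eps n$, in which case $f(A)=e^{\phi(A)}$.

Since $\gamma\le\Delta n$, we have $\eps\le1/4$. Hence $e^{-\eps}\le1-\eps+\eps^2/2\le1-3\eps/4$ and $e^{1+\eps}\le4$. Using Eq.~\eqref{eq:steps} and $f\le e^{\phi}$, we obtain
\begin{align*}
f(A+v)&\le e^{-\eps}f(A)\le(1-3\eps/4)f(A) &&\text{for } v\notin A,\\
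f(A-v)&\le e^{1+\eps}f(A)\le4f(A) &&\text{for } v\in A.
\end{align*}
The infection rates sum to $\cut(A)$ and the curing rates sum to at most $r$. Therefore,
\begin{equation}\label{eq:drift}
Q_\rho f(A)\le3f(A)\Big(r-\frac{\eps}{4}\cut(A)\Big).
\end{equation}

If $\phi(A)\le0$, then $f(A)\le1$, and Eq.~\eqref{eq:drift} gives $Q_\rho f(A)\le3r$.

If $0<\phi(A)<\eps n$, then $d(A)=\phi(A)+\eps|A|$ lies strictly between $0$ and $2\eps n=\gamma/(2\Delta)$. In particular $A$ is not hard, and Lemma \ref{l:cut} gives $\cut(A)\ge\gamma/2$. It follows that
\[
\frac{\eps}{4}\cut(A)\ge\frac{\eps\gamma}{8}=\frac{\gamma^2}{32\Delta n}\ge r,
\]
and Eq.~\eqref{eq:drift} gives $Q_\rho f(A)\le0$.\qed

\section{Conclusions.}\label{s:con}

For bounded degree graphs, linear resistance, and a small enough linear budget, the exponential lower bound of \cite{DOT17} follows from a drift inequality that holds at every state and for every allocation of the budget. The structure of the graph enters through Lemma \ref{l:cut}, which shows that the hard bags are separated from the empty bag by a thick layer of bags with large cut.

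Our condition on the budget is quadratic in $c_\gamma$, as is the one in \cite{DOT17}. One factor is due to the size of the cut in the layer, and the other to the weight $\eps$ given to a single infection. The authors of \cite{DOT17} conjecture that a linear dependence suffices, and that a budget proportional to the CutWidth is also necessary when the CutWidth is sublinear. The present argument does not settle either conjecture.

\end{document}
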